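# Unbiased Space Saving Draws a Sampford Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased Space Saving (Ting, 2017) summarizes a disaggregated stream with $m$ labeled counters. On i.i.d. data it retains items with probability approximately proportional to size. Many sampling designs share these inclusion probabilities, and we ask which of them the sketch draws. It is the design that Sampford introduced for survey sampling in 1967. We prove this for every item distribution and every tie-breaking rule based on the past. The total variation bound holds at finite time and does not depend on the number of distinct items.

We also determine how the sample evolves. In logarithmic time the labels follow a reversible Markov chain whose spectral gap is exactly one for every item distribution. Consequences include the exact asymptotic variance of every subset sum and sharp convergence rates for finitely many items. After $t$ rows the rate is $t^{-1/2}$ in general, and $t^{-1}$ when every item has probability below $1/m$.

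## 1 Introduction

A sampling sketch is built before the queries are known. Its error on a subset sum depends on which items it tends to keep together, so inclusion probabilities alone do not determine its accuracy. One needs the joint law of the sample, called its *design*.

Ting (2017) obtains a sampling sketch by randomizing one step of the Space Saving algorithm of Metwally, Agrawal and El Abbadi (2005). His Theorem 9 says that the labels converge to a probability proportional to size (PPS) sample when the stream is i.i.d. and all item probabilities are below $1/m$. The argument there computes marginal probabilities. It does not show that the joint law converges, and it does not identify a design.

The design turns out to be a classical one. Sampford's (1967) procedure starts from the sizes of all items and uses rejection to obtain prescribed inclusion probabilities. The sketch reaches the same law without knowing the sizes, using constant work per row.

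We prove three kinds of results.

1. Theorem 2 identifies the design, with an error bound that covers frequent items and infinite supports. Corollary 6 derives the variance of subset sums.
2. Theorems 7 and 8 give the limiting dynamics and their exact spectral gap.
3. Theorem 9 gives sharp rates of convergence.

Section 2 recalls the sketch. Section 3 describes the design and related work, and Section 4 contains the main results and their proofs.

## 2 Unbiased Space Saving

Rows are drawn independently from a distribution $p$ on a finite or countable set $U$, where $|U|>m$ and every $p_i>0$.

> **Algorithm 1 (Ting).** Start with $m$ bins of count 0. Before each row, select a bin with the smallest count $\hat N_{\min}$. If the row's item labels a bin, increment that bin. Otherwise the row is a *miss*: increment the selected bin, and give it the new label with probability $1/(\hat N_{\min}+1)$.

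Ties may be broken by any rule that uses the past and independent randomness. We give the initial bins arbitrary distinct labels from $U$, which serves only to name the empty bins.

| Notation | Definition |
|---|---|
| $\Omega$ | The $m$-element subsets of $U$ |
| $S_t\in\Omega$ | Labels after $t$ rows |
| $M_t$ | Label of the bin selected for row $t+1$ |
| $\mathcal F_t$ | History after $t$ rows, including $M_t$ |
| $n_i(t)$ | True count of item $i$ |
| $\hat N_i(t)$ | Count stored for $i$, or 0 if $i\notin S_t$ |
| $Z_i(S)$ | Indicator that $i\in S$ |
| $S-i+j$ | The set $S$ with $i$ replaced by $j$ |
| $\operatorname{osc}f$ | $\sup f-\inf f$ |

We use two basic facts. First, $\hat N_i(t)-n_i(t)$ is a martingale (Ting, Theorems 1 and 2 and their proofs), and hence so is $\hat N_i(t)-p_it$. Second,

$$\hat N_i(t)\le 1+\max_{0\le v\le t}\big[\hat N_{\min}(v)+n_i(t)-n_i(v)\big].\tag{1}$$

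To see this for $i\in S_t$, let row $v+1$ be the last miss received by its bin, or take $v=0$ if there was none.

## 3 Related sketches and sampling designs

### 3.1 Sampford sampling

Let $\tau\in(0,1/m]$ be the unique solution of $\sum_i\min\{1,p_i/\tau\}=m$. Define

$$\pi_i=\min\{1,p_i/\tau\},\qquad q_i=1-\pi_i,\qquad H=\{i:p_i>\tau\}.$$

The $\pi_i$ are the usual PPS inclusion probabilities, and $H$ is the set of frequent items. Fewer than $m$ items have $\pi_i=1$. Since $\sum_i\pi_i=m$, every $S\in\Omega$ satisfies

$$D(S):=\sum_{i\in S}q_i=\sum_{j\notin S}\pi_j\in(0,m].$$

Sampford's design is the probability measure

$$\mu(S)\ \propto\ D(S)\prod_{i\in S}\pi_i\prod_{j\notin S}q_j,\qquad S\in\Omega.$$

Dropping the factor $D(S)$ gives conditional Poisson sampling. Brändén and Jonasson (2012) showed that Sampford's design is strongly Rayleigh, and so negatively associated.

### 3.2 A swap chain

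The following heuristic explains why $\mu$ appears. Suppose that the frequent items are in the sketch and that all other bins grow at rate $\tau$. A bin labeled $i\notin H$ must then receive misses at rate $\tau-p_i=\tau q_i$. Each miss changes the label with probability about $1/(\tau t)$. Thus $i$ leaves at rate $q_i$ on the clock $\log t$.

This suggests the continuous time chain on $\Omega$ with bounded generator

$$Lf(S)=\sum_{i\in S}\sum_{j\notin S}\frac{q_i\pi_j}{D(S)}\big[f(S-i+j)-f(S)\big].$$

We call it the *swap chain* and write $P_s=e^{sL}$.

**Lemma 1.** *The swap chain is reversible for $\mu$, and $LZ_i=\pi_i-Z_i$. In particular, $\mu(i\in S)=\pi_i$.*

*Proof.* In $\mu(S)q_i\pi_j/D(S)$ the factor $D(S)$ cancels. Items $i$ and $j$ contribute $\pi_iq_i\pi_jq_j$, and the other factors are unchanged by the swap. This is detailed balance. A present item $i$ leaves at total rate $q_i$, and an absent item $i$ enters at total rate $\pi_i$, which gives $LZ_i$. ∎

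### 3.3 Other sketches and methods

Cohen, Duffield, Kaplan, Lund and Thorup (2009) give unbiased summaries of disaggregated data by alternating sampling and aggregation, and study their variance. Ben Basat, Einziger, Friedman and Kassner (2016) use the same admission probability as Algorithm 1 but discard rejected rows. Their i.i.d. analysis concerns top-$k$ identification. Ben Mazziane, Kumar and Marfoq (2026) find the limiting counters of Elastic Sketch on i.i.d. streams, where each hash bucket can be analyzed separately. Here all the bins interact through the minimum. We know of no earlier identification of their joint law.

Our proofs use path coupling (Bubley and Dyer, 1997) and perturbed test functions (Kushner, 1984). Caputo (2004) gives spectral gap estimates up to constants for related exchange dynamics on conditioned product measures. The kernel in the proof of Theorem 8 was suggested by Baxter's $Q$-operator method for Gaudin models, although no result from that theory is needed.

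## 4 Sketch Properties

Except in Section 4.4, $C$ and the constants in $O(\cdot)$ are absolute.

### 4.1 Approximate Sampford sample

**Theorem 2.** *For every $p$, $m$ and $t\ge1$,*

$$d_{TV}\big(\operatorname{Law}(S_t),\mu\big)\le C\left(\frac{m^7}{\tau t}\right)^{1/3}.$$

The quantity $\tau t$ is the typical size of the smallest bin. So the labels are close to a Sampford sample once this size exceeds a polynomial in $m$, however many distinct items there are.

The proof has three steps. We first show that the bins of infrequent items stay near $\tau t$. This lets us compare the sketch with the swap chain while the stream doubles in length. Finally, the swap chain forgets the errors made in earlier doublings.

Put $x_i(t)=\hat N_i(t)-\tau t$ and

$$W_t=\tau t\,|H\setminus S_t|+\sum_{i\in S_t\setminus H}|x_i(t)|+2\sum_{i\in S_t\cap H}x_i(t)^-.$$

Since $S_t\setminus H$ is nonempty, $|\hat N_{\min}(t)-\tau t|\le W_t$.

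**Lemma 3.** *For all $t$ and all $y>0$,*

$$\mathbb EW_t\le2m\sqrt{\tau t},\qquad \mathbb P\Big(\max_{v\le t}W_v\ge y\Big)\le \frac{6m\sqrt{\tau t}}{y}.$$

*Proof.* Let $R_v=\sum_{i\in S_v}x_i(v)^-$ and $\Phi_v=\sum_{i\in S_v}(x_i(v)^-)^2$. Neither depends on how the bins are labeled.

Condition on $\mathcal F_v$ and put $y_i=\tau(v+1)-\hat N_i(v)$ for $i\in S_v$. Moving the reference level from $\tau v$ to $\tau(v+1)$ increases $\Phi$ by at most $2\tau\sum_i y_i^+$. Incrementing bin $i$ then decreases it by $\psi(y_i)$, where

$$\psi(y)=(y^+)^2-((y-1)^+)^2.$$

The function $\psi$ is nonnegative and nondecreasing, and $\psi(y)\ge2y^+-1$.

Item $i$ arrives with probability $p_i\ge\tau\pi_i$. A miss has probability at least $\tau D(S_v)=\tau\sum_{i\in S_v}q_i$, and it goes to a bin maximizing $\psi(y_i)$. The expected decrease is therefore at least $\tau\sum_i\psi(y_i)$. It follows that $\Phi_v-m\tau v$ is a supermartingale. As $R_t^2\le m\Phi_t$, we get $\mathbb ER_t\le m\sqrt{\tau t}$.

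Next, $\sum_{i\notin H}p_i=\tau(m-|H|)$. Hence

$$X_v:=\sum_{i\notin H}\hat N_i(v)-(m-|H|)\tau v=\tau v\,|H\setminus S_v|+\sum_{i\in S_v\setminus H}x_i(v)$$

is a martingale with mean zero. Since $W_v=X_v+2R_v$, the first bound follows.

Also $\mathbb EX_t^+=\mathbb EX_t^-\le\mathbb ER_t$, so Doob's inequality gives $\mathbb P(\max_{v\le t}X_v\ge y/2)\le2m\sqrt{\tau t}/y$. The maximal inequality for the nonnegative supermartingale $\Phi_v+m\tau(t-v)$ gives

$$\mathbb P\Big(\max_{v\le t}R_v\ge y/4\Big)\le\min\{1,16m^2\tau t/y^2\}\le4m\sqrt{\tau t}/y.$$

Adding these proves the second bound. ∎

**Lemma 4.** *Let $u\le t\le2u$ be integers with $\tau u\ge1$. Let $f:\Omega\to[0,1]$ be an $\mathcal F_u$-measurable random function. Then*

$$\big|\mathbb Ef(S_t)-\mathbb E\,P_{\log(t/u)}f(S_u)\big|\le \frac{Cm}{\tau u}\Big(1+\max_{u\le v\le t}\mathbb EW_v\Big)+C\,\mathbb P\Big(\max_{u\le v\le t}W_v>\frac{\tau u}2\Big).\tag{2}$$

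*By Lemma 3, the right side is $O(m^2/\sqrt{\tau u})$.*

*Proof.* For $u\le v\le t$, let $f_v=P_{\log(t/v)}f$ and

$$g_v(S,i)=\sum_{j\notin S}\frac{\pi_j}{D(S)}\big[f_v(S-i+j)-f_v(S)\big],\qquad c_v=\frac{g_v}{\tau v}.$$

Thus $|g_v|\le1$ and $Lf_v(S)=\sum_{i\in S}q_ig_v(S,i)$. For $[0,1]$-valued $h$ we have $\|Lh\|_\infty\le m$ and $\|L^2h\|_\infty\le2m^2$. Taylor's formula therefore gives

$$f_{v+1}-f_v=-\frac{Lf_{v+1}}{v+1}+O\Big(\frac{m^2}{v^2}\Big),\qquad c_{v+1}-c_v=O\Big(\frac m{\tau v^2}\Big).\tag{3}$$

The drift of $f_v(S_v)$ depends on which bin is smallest. We cancel this dependence by setting

$$\Gamma_v=\sum_{i\in S_v\setminus H}x_i(v)\,c_v(S_v,i),\qquad \Psi_v=f_v(S_v)-\Gamma_v.$$

Call a time $v$ *good* if $W_v\le\tau v/2$. Put $e_v=m(W_v+1)/(\tau v^2)$, and note that $e_v\ge m^2/v^2$.

Condition on $\mathcal F_v$ at a good time $v<t$, and write $S=S_v$ and $M=M_v$. Then $H\subset S$ and $\hat N_{\min}(v)\ge\tau v/2$. Every $j\notin S$ has $p_j=\tau\pi_j$, so a miss has probability $\kappa=\tau D(S)\le\tau m$. A label changes with probability

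$$\rho=\frac{\kappa}{\hat N_{\min}(v)+1}=\frac{\kappa}{\tau(v+1)}+O(e_v),\qquad \rho\le\frac{2m}v.\tag{4}$$

By (3),

$$\mathbb E\big[f_{v+1}(S_{v+1})-f_v(S)\mid\mathcal F_v\big]=\rho\,g_{v+1}(S,M)-\frac{Lf_{v+1}(S)}{v+1}+O(e_v).\tag{5}$$

Let $\xi_i$ indicate that the bin now labeled $i$ is incremented. For $i\in S\setminus H$, the conditional mean of $\xi_i-\tau$ is $\kappa\mathbf 1\{i=M\}-\tau q_i$. Unless a label changes, $\Gamma_{v+1}$ equals

$$\Gamma'=\sum_{i\in S\setminus H}\big(x_i(v)+\xi_i-\tau\big)\,c_{v+1}(S,i).$$

In all cases $|\Gamma'|$ and $|\Gamma_{v+1}|$ are at most $(2W_v+2)/(\tau v)\le3$. By (4), replacing $\Gamma_{v+1}$ with $\Gamma'$ changes its conditional mean by $O(e_v)$. Using (3) again,

$$\mathbb E[\Gamma_{v+1}-\Gamma_v\mid\mathcal F_v]=\mathbf 1\{M\notin H\}\frac{\kappa\, g_{v+1}(S,M)}{\tau(v+1)}-\frac{Lf_{v+1}(S)}{v+1}+O(e_v).\tag{6}$$

Subtracting (6) from (5) and applying (4) gives

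$$\big|\mathbb E[\Psi_{v+1}-\Psi_v\mid\mathcal F_v]\big|\le Ce_v+\rho\,\mathbf 1\{M\in H\}.$$

The last term is the conditional probability that a frequent item is evicted, in which case $v+1$ is not good. Let $\sigma$ be the first time at or after $u$ that is not good. Summing up to $\sigma\wedge t$,

$$\big|\mathbb E[\Psi_{\sigma\wedge t}-\Psi_u]\big|\le C\sum_{v=u}^{t-1}\mathbb Ee_v+\mathbb P(\sigma\le t).$$

On $\{\sigma\le t\}$ we have $|\Psi_\sigma-\Psi_u|\le C$, because either $\sigma=u$ or both $u$ and $\sigma-1$ are good. On the complement,

$$\Psi_t-\Psi_u=f(S_t)-f_u(S_u)+O\big((W_u+W_t)/(\tau u)\big).$$

These estimates give (2). ∎

**Lemma 5.** *For bounded $f$ and $s\ge0$, $\operatorname{osc}P_sf\le\frac74\,m\,e^{-s/3}\operatorname{osc}f$.*

*Proof.* We couple two swap chains so that they always differ by at most one swap. Suppose they are at $S=A\cup\{a\}$ and $S'=A\cup\{b\}$, named so that $\Delta=\pi_a-\pi_b\ge0$. Let $i$ range over $A$ and $j$ over the items outside $S\cup S'$. Put $\alpha=\sum_iq_i$ and $\beta=\sum_j\pi_j$. Then

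$$D:=D(S)=\alpha+q_a=\beta+\pi_b,\qquad D':=D(S')=\alpha+q_b=\beta+\pi_a.$$

Let $\varepsilon=1/D-1/D'=\Delta/(DD')$ and $\delta=\varepsilon\alpha\beta$, so that $0\le\delta\le\Delta$. Use the following joint moves.

| Move of $S$ | Move of $S'$ | Rate | Resulting difference |
|---|---|---|---|
| $i\to j$ | $i\to j$ | $q_i\pi_j/D'$ | $\{a,b\}$ |
| $i\to j$ | $i\to a$ | $\varepsilon q_i\pi_j$ | $\{j,b\}$ |
| none | $b\to j$ | $\varepsilon\alpha\pi_j$ | $\{a,j\}$ |
| $i\to b$ | $i\to a$ | $q_i\pi_b/D$ | empty |
| $a\to j$ | $b\to j$ | $q_a\pi_j/D$ | empty |
| $a\to b$ | none | $q_a\pi_b/D$ | empty |
| none | $b\to a$ | $q_b\pi_a/D'$ | empty |

The marginal rates are correct because $\pi_a/D'-\pi_b/D=\varepsilon\beta$ and $q_b/D'-q_a/D=\varepsilon\alpha$. The chains merge at rate

$$\frac{D^2-\alpha\beta}{D}+\frac{(D'-\alpha)(D'-\beta)}{D'}=D+D'-\alpha-\beta-\delta=1-\delta,$$

and move together afterwards.

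Give a difference $\{a,b\}$ the weight $h(a,b)=4+3|\pi_a-\pi_b|$, and give merged chains weight 0. The drift of the weight is

$$-h(a,b)+\sum_j\varepsilon\alpha\pi_j\big[h(a,j)+h(j,b)-h(a,b)\big].$$

The bracket equals $4+6\operatorname{dist}(\pi_j,[\pi_b,\pi_a])\le10-6\Delta$. So the drift is at most

$$-h(a,b)+\Delta(10-6\Delta)=-\tfrac13h(a,b)-6\big(\Delta-\tfrac23\big)^2.$$

Nonzero weights lie in $[4,7]$, so the chains differ at time $s$ with probability at most $\frac74e^{-s/3}$. Any two sets in $\Omega$ are joined by at most $m$ swaps, and the lemma follows. ∎

*Proof of Theorem 2.* We may assume $\tau t\ge m^4$. Let $k^*$ be the largest integer with $2^{k^*}\le\tau t/m^4$, and put $t_k=\lceil t/2^k\rceil$. Then $t_{k+1}\le t_k\le2t_{k+1}$ and $\tau t_{k^*}\ge1$.

For bounded $f$, let $f^{(k)}=P_{\log(t/t_k)}f$. Let $\mathrm{err}_k$ be the right side of (2) for the interval $[t_{k+1},t_k]$. Since $\mathbb E_\mu f^{(k)}=\mathbb E_\mu f$, telescoping gives

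$$|\mathbb Ef(S_t)-\mathbb E_\mu f|\le\operatorname{osc}f^{(k^*)}+\sum_{k<k^*}\mathrm{err}_k\,\operatorname{osc}f^{(k)}.\tag{7}$$

Take $0\le f\le1$. Lemmas 4 and 5 give $\mathrm{err}_k\le Cm^22^{k/2}/\sqrt{\tau t}$ and $\operatorname{osc}f^{(k)}\le Cm2^{-k/3}$. The right side of (7) is therefore at most

$$Cm\,2^{-k^*/3}+\frac{Cm^3\,2^{k^*/6}}{\sqrt{\tau t}}=O\big(m^{7/3}(\tau t)^{-1/3}\big).\qquad ∎$$

### 4.2 Variance

The counts also converge, and they become the Horvitz–Thompson weights of the sample. Write $\hat N_A=\sum_{i\in A}\hat N_i$.

**Corollary 6.** *Fix $p$, $m$ and $A\subset U$, and let $S\sim\mu$. Then $\hat N_A(t)/t$ converges in distribution, with all moments, to $\sum_{i\in A\cap S}p_i/\pi_i$. In particular,*

$$\lim_{t\to\infty}\frac{\operatorname{Var}\hat N_A(t)}{(\tau t)^2}=\mathbb E_\mu\Bigg[\frac1{D(S)}\sum_{i\in A\cap S}q_i\sum_{j\notin A\cup S}\pi_j\Bigg]\le\sum_{i\in A}\pi_iq_i.$$

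*Proof.* For $i\in H$, inequality (1) and $\hat N_{\min}(v)\le p_iv+W_v$ give

$$\hat N_i(t)-n_i(t)\le1+\max_{v\le t}W_v+\max_{v\le t}\big(p_iv-n_i(v)\big).$$

The right side is $o(t)$ in probability. The left side has mean zero and absolute value at most $t$. Hence $\hat N_i(t)/t\to p_i$ in $L^1$.

The remaining items contribute $\tau t\,|(A\cap S_t)\setminus H|$ to $\hat N_A(t)$, with error at most $W_t$. Theorem 2 and Lemma 3 now give convergence in distribution. Moments converge because $0\le\hat N_A(t)/t\le1$.

The limit has variance $\tau^2\operatorname{Var}_\mu f$, where $f(S)=|A\cap S|-\sum_{i\in A}\pi_i$. Lemma 1 gives $Lf=-f$, so $\operatorname{Var}_\mu f=-\mathbb E_\mu[fLf]$. By reversibility, this is the stationary rate of swaps that lower $|A\cap S|$, which is the displayed expectation. For the inequality, bound the sum over $j$ by $D(S)$. ∎

### 4.3 Evolution of the sample

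**Theorem 7.** *Fix $p$, $m$ and $0<c_1<\dots<c_k$. Let $(Y_s)_{s\in\mathbb R}$ be the stationary swap chain. As $t\to\infty$, the law of $(S_{\lfloor c_1t\rfloor},\dots,S_{\lfloor c_kt\rfloor})$ converges in total variation to that of $(Y_{\log c_1},\dots,Y_{\log c_k})$.*

*Proof.* By inserting further times, assume that consecutive ratios of the $c_l$ are below 2. Consider any $[0,1]$-valued function of the $k$ sets. Lemma 4 allows the test function to depend on the past. We may therefore replace the last transition with that of the swap chain, at a cost that tends to zero uniformly over such functions. Repeat this backwards and apply Theorem 2 at the first time. The rounding of the times has no effect in the limit because $L$ is bounded. ∎

Call a function on $\Omega$ *linear* if it has the form $\sum_ia_iZ_i$. By Lemma 1, centered linear functions decay at rate one. The next theorem shows that no statistic of the labels is remembered for longer.

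**Theorem 8.** *The swap chain has spectral gap exactly 1 in $L^2(\mu)$. Equivalently, the maximal correlation between $Y_{\log c}$ and $Y_{\log c'}$ is $c/c'$ for $c<c'$. If $U$ is finite, the eigenspace of $-L$ for the eigenvalue 1 consists precisely of the centered linear functions.*

The proof tests an eigenfunction against a family of kernels on which the generator acts explicitly. For an eigenvalue below one, integrating the resulting identity forces a sum of squares to vanish.

*Proof.* First let $U$ be finite. Items with $\pi_i=1$ lie in every set in the support of $\mu$, so we delete them and reduce $m$ accordingly. The chain is then irreducible.

Put $w_i=\pi_i/q_i$ and $w(I)=\prod_{i\in I}w_i$. Then $\mu(S)\propto w(S)D(S)$, and $K=DL$ is symmetric in $\ell^2(w)$.

*The kernel.* For $S,S'\in\Omega$ and $0<r<1$, write $d=|S\setminus S'|$ and

$$G_r(S,S')=(1-r)^d\prod_{i\in S\cap S'}\Big(1+\frac r{w_i}\Big),\qquad \Theta=\sum_{i\in S\cap S'}\frac r{w_i+r},\qquad \eta=\frac{rd}{1-r}.$$

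Equivalently, $G_r=(1-r)^m\prod_{i\in S\cap S'}z_i$ with $z_i=(w_i+r)/((1-r)w_i)$. These numbers satisfy

$$q_i(1-z_i^{-1})=\frac r{w_i+r},\qquad \pi_j(z_j-1)=\frac r{1-r}.$$

Let $K$ act on the first argument. The double sum over swaps factors:

$$\frac{KG_r}{G_r}=\Big(\sum_{i\in S}q_iz_i^{-Z_i(S')}\Big)\Big(\sum_{j\notin S}\pi_jz_j^{Z_j(S')}\Big)-D^2=(D-\Theta)(D+\eta)-D^2,$$

where $D=D(S)$. Also $r\partial_rG_r=(\Theta-\eta)G_r$. Therefore

$$KG_r+D\,r\partial_rG_r=-\Theta\eta\,G_r.\tag{8}$$

*Testing an eigenfunction.* Suppose that $Lf=-\lambda f$ with $0<\lambda\le1$. If $\lambda=1$, suppose also that $f$ is orthogonal in $L^2(\mu)$ to all linear functions. We must show that $f=0$. This is immediate when $m=\lambda=1$, since every function is then linear. So assume $m>\lambda$.

For a kernel $E$, write $\langle E\rangle=\sum_{S,S'}w(S)w(S')f(S)f(S')E(S,S')$. For nonempty $I$ with $|I|\le m$, define the polynomials

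$$\varphi(r)=\langle D(S)G_r\rangle,\qquad Q_I(r)=\big\langle\mathbf 1\{I\subset S\cap S'\}(1-r)^d\big\rangle.$$

The binomial theorem gives $(1-r)^d=\sum_{J\subset S\cap S'}r^{|J|}(1-r)^{m-|J|}$. Hence, on $[0,1]$,

$$Q_I(r)=\sum_{|J|\le m}r^{|J|}(1-r)^{m-|J|}\Big(\sum_{S\supset I\cup J}w(S)f(S)\Big)^2\ge0.\tag{9}$$

Put $\gamma_I=|I|/w(I)$. Expanding the product in $G_r$ shows that

$$\Theta G_r=(1-r)^d\sum_{I\subset S\cap S'}\gamma_Ir^{|I|}.\tag{10}$$

By symmetry of $K$ we have $\langle KG_r\rangle=-\lambda\varphi(r)$. So (8) and (10) give

$$\big(r^{-\lambda}\varphi(r)\big)'=\sum_I\gamma_I\,r^{|I|-\lambda}Q_I'(r).\tag{11}$$

*The endpoints.* We have $G_0=1$ and $\mathbb E_\mu f=0$, so $\varphi(0)=0$. Moreover,

$$\partial_rG_r\big|_{r=0}=-m+\sum_{i\in S'}Z_i(S)/\pi_i,$$

so $\varphi'(0)=0$ in the case $\lambda=1$. In both cases $r^{-\lambda}\varphi(r)\to0$ as $r\to0$.

At $r=1$ the kernel vanishes off the diagonal, and on the diagonal $\Theta=D$. Thus (10) gives $\varphi(1)=\sum_I\gamma_IQ_I(1)$.

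Now integrate (11) over $(0,1)$, integrating by parts on the right. The terms at $r=1$ cancel, leaving

$$\sum_{|I|=\lambda}\gamma_IQ_I(0)+\sum_{|I|>\lambda}\gamma_I(|I|-\lambda)\int_0^1r^{|I|-\lambda-1}Q_I(r)\,dr=0.$$

The first sum is empty unless $\lambda=1$. Every term is nonnegative by (9), so every term vanishes. When $|I|=m$ we have $Q_I=w(I)^2f(I)^2$, and hence $f=0$. Together with Lemma 1, this proves the theorem for finite $U$.

*Infinite $U$.* Restrict $\pi$ to increasing finite subsets of $U$, adding the omitted mass to one fixed item with $\pi_i<1$. For all large subsets, the finite case gives the Poincaré inequality

$$\operatorname{Var}_\mu f\le\frac12\sum_S\sum_{i\in S,\,j\notin S}\mu(S)\frac{q_i\pi_j}{D(S)}\big[f(S-i+j)-f(S)\big]^2$$

for the truncated parameters. The unnormalized weights of sets and of swaps converge pointwise. They are dominated by constant multiples of the summable weights $\prod_{k\in S}\pi_k$ and $\pi_j\prod_{k\in S}\pi_k$, respectively. The inequality therefore passes to the limit for bounded $f$, and then to $L^2(\mu)$ by density. Equality holds for $f=Z_i$ with $\pi_i<1$. ∎

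### 4.4 Rates of convergence

Constants in this section may depend on $p$ and $m$.

**Theorem 9.** *Let $U$ be finite. Then $d_{TV}(\operatorname{Law}(S_t),\mu)=O(t^{-1/2})$. If $\max_ip_i<1/m$, the distance is $O(t^{-1})$. Each rate is attained by an example with two bins and three items.*

*Proof. The general bound.* In the swap chain, an absent item with $\pi_i=1$ enters at rate 1 and never leaves. The time $T$ to reach the support of $\mu$ therefore satisfies $\mathbb P(T>s)\le me^{-s}$. For $0\le f\le1$, Theorem 8 gives

$$|P_sf(S)-\mathbb E_\mu f|\le\mathbb E\min\{1,Ce^{-(s-T)}\}=O(e^{-3s/4}).$$

Insert this and $\mathrm{err}_k=O(2^{k/2}t^{-1/2})$ into (7). The sum is $O(t^{-1/2})$.

*The faster bound.* Suppose $\max_ip_i\le1/m$. Then $\tau=1/m$, $H=\emptyset$ and $\sum_{i\in S_t}x_i(t)=0$, so $W_t=2\sum_ix_i(t)^+$. Unbiasedness gives the exact identity

$$\frac tm\big(\pi_i-\mathbb P(i\in S_t)\big)=\mathbb E\big[x_i(t);\,i\in S_t\big].\tag{12}$$

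Consider an item with $\theta=1/m-p_i>0$. Since $\hat N_{\min}(v)\le v/m$, inequality (1) and Hoeffding's inequality give, for $y>0$,

$$\mathbb P(x_i(t)>1+y)\le\sum_{\ell\ge1}e^{-2(y+\theta\ell)^2/\ell}\le e^{-4\theta y}\sum_{\ell\ge1}e^{-2\theta^2\ell}.\tag{13}$$

If every $p_i<1/m$, then $W_t$ has exponential tails uniformly in $t$. By (2), $\mathrm{err}_k=O(2^k/t)$.

Split a $[0,1]$-valued $f$ into its projection on the linear functions, which include the constants, and an orthogonal remainder. Both parts are uniformly bounded because $\mu$ has full support on the finite set $\Omega$. By (12), the linear part contributes $O(1/t)$.

By Theorem 8, the remainder involves only eigenvalues at least $\lambda_2$, for some $\lambda_2>1$. Applying (7) bounds its contribution by

$$Ct^{-\lambda_2}+\frac Ct\sum_{k\ge0}2^{(1-\lambda_2)k}=O(1/t).$$

*Sharpness.* Take $m=2$ and $p=(\frac12-\epsilon,\frac14+\frac\epsilon2,\frac14+\frac\epsilon2)$ with $0\le\epsilon\le\frac18$. By (13), $V_t=x_2(t)^++x_3(t)^+$ has mean at most an absolute constant $C_0$. Whenever $1\in S_t$, we have $x_1(t)\ge-V_t$.

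For $\ell\le t$, let $E$ be the event that item 1 is a label throughout $[t-\ell,t]$. Put $B=n_1(t)-n_1(t-\ell)-\ell/2$. On $E$ we have $x_1(t)\ge B-V_{t-\ell}$. If $\ell$ is large and $\epsilon\le1/\ell$, the central limit theorem gives $\mathbb P(B\ge\sqrt\ell/4)\ge1/4$. Then (12) yields

$$\frac t2\big(\pi_1-\mathbb P(1\in S_t)\big)\ge\frac{\sqrt\ell}4\Big(\frac14-\mathbb P(E^c)\Big)-2C_0.\tag{14}$$

For the first rate, take $\epsilon=0$ and $\ell=\lfloor t/2\rfloor$. Here $x_1$ is a mean zero martingale, and $\mathbb Ex_1(t)^-=\mathbb Ex_1(t)^+\le\mathbb EW_t=O(\sqrt t)$. On $E^c$ it falls to $-t/4$ or below by time $t$. Doob's inequality gives $\mathbb P(E^c)\to0$, so (14) bounds the distance below by a positive multiple of $t^{-1/2}$.

For the second rate, fix $\ell$ and take $\epsilon=1/\ell$. Since $\hat N_{\min}(t)\to\infty$ in probability, the chance of a label change in the last $\ell$ rows tends to zero. Thus $\mathbb P(E^c)\to1-\pi_1=2/\ell$. For large enough $\ell$, the right side of (14) has a positive limit, and the distance is at least a positive multiple of $t^{-1}$ for large $t$. ∎

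## 5 Conclusion

On an i.i.d. stream, Unbiased Space Saving converges to a Sampford sample with Horvitz–Thompson weights. This determines the limiting law of every subset sum estimate and lets results on Sampford's design be applied to the sketch. The infrequent labels keep changing. In the limit, doubling the stream leaves a correlation of at most one half between any statistics of the old and new label sets, and linear statistics attain this bound.

The exponents in Theorem 9 are sharp, but we do not claim the same for Theorem 2. Whether a bound of the form $\operatorname{poly}(m)/\sqrt{\tau t}$ holds uniformly in $p$ remains open. Our results also do not cover streams whose item distribution changes over time.
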